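# Fitting a monotone single-index model to a constant propensity score: a reversed efficiency paradox and a critical dimension for normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting by a correctly specified parametric maximum likelihood estimate of the propensity score is asymptotically at least as precise as weighting by the true score. We ask whether this remains so for the monotone single-index estimate of Qin et al. when the true score is constant, as in a completely randomized trial. For covariates with a density, and data with more than two moments, we obtain the limit laws of the weighted mean for any choice of index. If the index is fixed and the residual outcome regression is monotone in it, the part of the asymptotic mean squared error caused by chance imbalance in the index is multiplied by at least 3/2. This constant is sharp. If the covariates are standard normal in $p$ dimensions and the index is chosen without the outcomes, the worst-case ratio of asymptotic mean squared errors is infinite for $p\le3$, whichever rule makes the choice. For rotation-equivariant rules it is finite for $p\ge4$. For these rules and outcomes within $M$ standard deviations of their mean, it grows like $\log M$, $\sqrt{\log M}$ and $\log\log M$ for $p=1,2,3$, with explicit constants that do not depend on the rule.

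**Keywords:** Convex minorant; Estimated propensity score; Inverse weighting; Isotonic regression; Randomized trial; Single-index model.

## 1. Introduction

Let $(X_i,\Delta_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,\Delta,Y)$. Here $X\in\mathbb R^p$ holds baseline covariates, and the outcome $Y$ is seen only when $\Delta=1$. The target is $\mu=E(Y)$. Given an estimate $\widehat\pi$ of the propensity score $\pi(x)=P(\Delta=1\mid X=x)$ and a working regression $\widehat\psi$, the augmented inverse weighting estimator (AIWE; [1]) is

$$
\widehat\mu=\frac1n\sum_{i=1}^n\left[\widehat\psi(X_i)+\frac{\Delta_i}{\widehat\pi(X_i)}\{Y_i-\widehat\psi(X_i)\}\right]. \tag{1}
$$

Taking $\widehat\psi=0$ gives inverse probability weighting.

A well-known paradox is that replacing the true score by a correctly specified parametric maximum likelihood fit cannot increase the asymptotic variance ([2], [3]). For this reason, propensity scores are estimated even in randomized trials, where they are known ([4]).

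Qin et al. [5] proposed the larger model $\pi(x)=\theta(v^Tx)$, with $\theta$ an unknown nondecreasing link fitted by the pool adjacent violators algorithm (PAVA). They recalled the paradox, and found in simulations that their fit can outperform even a correct logistic model. Liu and Qin [6] later proved that PAVA weighting on one covariate is efficient without any working regression, assuming among other things that $\theta'$ is bounded away from zero. Related positive results for isotonic matching and calibration appear in [7], [8] and [9].

This suggests that the paradox extends to the monotone single-index model. We examine the basic test case, a constant true score. The model is then correct, but the link lies on the boundary of the monotone cone and the index is not identified. We show that the paradox fails, and we measure the failure.

1. With a fixed index, PAVA does not increase the asymptotic variance, but it adds a bias of order $n^{-1/2}$. The bias outweighs the gain for *every* nonconstant residual regression that is monotone in the index. We bound the net loss on both sides with sharp constants.
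2. With standard normal covariates and an index chosen without the outcomes, the worst-case loss depends on the dimension. No rule keeps it bounded when $p\le3$. Every rotation-equivariant rule does so when $p\ge4$. For $p\le3$, all equivariant rules have the same worst-case loss to leading order.

Non-normal limits for isotonic estimators at flat functions are classical. They rest on the concave majorant of Brownian motion ([10], [11]), and we use a density given by Ouaki and Pitman [12]. The closest precedent for our limit theorem is Jankowski's analysis of linear functionals of the Grenander estimator with flat pieces [13]. Dai et al. [14] studied the pointwise bias of isotonic regression, and Kieffer and Rohde [15] studied monotone binary regression with a nearly flat link. Taking limits uniformly in an unidentified parameter follows Davies [16]. To our knowledge, the risk comparison, its constants and the critical dimension are new.

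Section 2 defines the estimators and Section 3 states the results. Section 4 works out examples, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Estimation Methods for $\pi(\cdot)$ and $\psi(\cdot)$

Throughout, $\Delta$ is independent of $(X,Y)$ and $P(\Delta=1)=\pi_0\in(0,1)$. We put $\tau=\{(1-\pi_0)/\pi_0\}^{1/2}$. The symbol $\pi$ without argument or subscript is the number $3.14\ldots$.

### 2.1. Methods for $\pi$

Given $v$ in the unit sphere $\mathbb S\subset\mathbb R^p$, sort the units by $v^TX_i$ and let $\widehat\pi$ be the nondecreasing PAVA fit to the $\Delta_i$. Within ties we list units with $\Delta_i=1$ first, so that tied units receive the same fit. Since $\Delta_i=1$ forces $\widehat\pi(X_i)>0$, estimator (1) is defined once we set $0/0=0$.

An *index rule* is a possibly randomized choice $\widehat v\in\mathbb S$ based on $(X_i,\Delta_i)_{i\le n}$ alone. It is *equivariant* if, for every orthogonal matrix $O$, replacing each $X_i$ by $OX_i$ changes $\widehat v$ to $O\widehat v$ in distribution. Three rules are of particular interest.

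- The **fixed rule** uses a prespecified $v$.
- The **likelihood rule** maximizes the PAVA likelihood over $\mathbb S$ and draws uniformly among the maximizers.
- The **logistic rule** uses the direction of the slope in a logistic regression with intercept. If that direction is undefined, it draws $\widehat v$ uniformly.

The last two correspond to the two algorithms of [5], and both are equivariant. The normalization $v_1>0$, also used in [5], destroys equivariance. Our lower bound covers that version too.

### 2.2. Methods for $\psi$

Write $\psi_0(x)=E(Y\mid X=x)$. We allow either $\widehat\psi=\psi_*=0$, or a linear fit whose coefficients converge in probability to those of the population least squares fit $\psi_*$. The weighted least squares fit of [5], with weights $\Delta(1-\widehat\pi)/\widehat\pi^2$ taken from [17], qualifies, as we check in the Appendix. The centered residual regression is

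$$
m=\psi_0-\psi_*-E\{\psi_0(X)-\psi_*(X)\}.
$$

Our benchmark $\widetilde\mu$ uses the true score with normalized weights. It is (1) with $\widehat\pi$ replaced by $n^{-1}\sum_i\Delta_i$. When $\widehat\psi=0$, it is simply the mean of the observed outcomes.

## 3. Asymptotic Behavior Under Complete Randomization

Let $F_v$ be the distribution function of $v^TX$. Put $U_v=F_v(v^TX)$ and $m_v(t)=E\{m(X)\mid U_v=t\}$. We write $\|\cdot\|$ for the $L_2$ norm of a function under the law of its argument.

Let $Z$ be the centered Gaussian process with $E\{Z(f)Z(f')\}=E\{f(X)f'(X)\}$. For each $v$, the process $B_v(t)=Z(1\{U_v\le t\}-t)$ is a Brownian bridge. With $\check f$ denoting the greatest convex minorant of $f$, define

$$
T_v(m)=\int_0^1\check B_v'(t)\,m_v(t)\,dt .
$$

Let $N$ be independent of $Z$ and normal with mean zero and the efficient variance

$$
\sigma_e^2=\operatorname{var}\psi_0(X)+E\{\operatorname{var}(Y\mid X)\}/\pi_0 .
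$$

We compare estimators by the asymptotic mean squared error

$$
R(\widehat\mu)=\lim_{K\to\infty}\limsup_{n\to\infty}E\min\{K,\,n(\widehat\mu-\mu)^2\}.
$$

Conditions 1–3 in the Appendix require complete randomization, a density for $X$, more than two moments, and a working regression as in Section 2.2.

**Theorem 1.** *Assume Conditions 1–3. For any index rule, every subsequence has a further subsequence along which*

$$
\sqrt n(\widehat\mu-\mu)\ \Rightarrow\ N+\tau\{Z(m)-T_V(m)\},
$$

*where $V$ is a random unit vector defined jointly with $(N,Z)$. For the fixed rule, $V=v$. For the logistic rule, $V$ is the direction of $\operatorname{var}(X)^{-1}Z(x-EX)$. In these two cases the whole sequence converges. The benchmark has limit $N+\tau Z(m)$, so*

$$
R(\widetilde\mu)=\sigma_e^2+\tau^2\|m\|^2 .
$$

If the working model is correct, then $m=0$ and the AIWE is efficient, in agreement with [5]. Otherwise $\tau^2\|m\|^2$ is the cost of chance covariate imbalance. Of this cost, $\tau^2\|m_v\|^2$ is due to imbalance in the index $v$. Define

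$$
c_*=\Big(\frac{32}{9\pi}\Big)^{1/2}=1.0638\ldots,\qquad
J=\int_0^1\frac{(2t-1)\,m_v(t)}{2\sqrt{t(1-t)}}\,dt .
$$

**Theorem 2.** *Assume Conditions 1–3 and use the fixed rule.*

*(a) The limit of $\sqrt n(\widehat\mu-\mu)$ has mean $-\tau c_*J$ and variance at most $R(\widetilde\mu)$.*

*(b) If $m_v$ is monotone, then $|J|=\int\sqrt{t(1-t)}\,|dm_v(t)|\ge\|m_v\|$ and*

$$
\frac12\,\tau^2J^2\ \le\ R(\widehat\mu)-R(\widetilde\mu)\ \le\ \frac{32}{9\pi}\,\tau^2J^2 . \tag{2}
$$

*The left inequality and $|J|\ge\|m_v\|$ are equalities when $m_v$ takes two values. The constant on the right cannot be lowered.*

Thus PAVA multiplies the imbalance term $\tau^2\|m_v\|^2$ by at least $3/2$. In the strictly increasing setting of [6], it removes the corresponding term altogether.

**Remark 1.** The loss is not confined to an exactly constant score. Take $Y$ bounded, $\widehat\psi=0$, and $m_v$ monotone and nonconstant. Suppose that outcomes are missing at random with

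$$
\pi_n(X)=\pi_0+\{\pi_0(1-\pi_0)/n\}^{1/2}h(U_v),
$$

where $h$ is bounded. By Le Cam's third lemma, $Z(f)$ is shifted by $E(hf)$. By the Lipschitz property in the proof of Lemma 2, this moves $Z(m)-T_v(m)$ by at most $\|h\|\,\|m_v\|$, and it affects only the component that depends on $B_v$. The true-score estimator keeps its limit law. Hence PAVA remains worse whenever $\|h\|<\sqrt{3/2}-1$.

We now let the data choose the index. For a given rule, let $\mathcal H(M)$ be the supremum of $R(\widehat\mu)/R(\widetilde\mu)$ over all conditional laws of $Y$ given $X$ with $\operatorname{var}(Y)>0$ and $|Y-\mu|\le M\{\operatorname{var}(Y)\}^{1/2}$. Put

$$
\Lambda_p(M)=(1-\pi_0)\,\frac{32}{9\pi}\times
\begin{cases}\log M,&p=1,\\ \{(8/\pi)\log M\}^{1/2},&p=2,\\ \log\log M,&p=3.\end{cases}
$$

**Theorem 3.** *Assume Conditions 1–3 and $X\sim N(0,I_p)$.*

*(a) Let $p\le3$. Every index rule satisfies $\liminf_{M\to\infty}\mathcal H(M)/\Lambda_p(M)\ge1$. Every equivariant rule satisfies $\mathcal H(M)/\Lambda_p(M)\to1$.*

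*(b) Let $p\ge4$. There is a constant $C_p$, depending only on $p$, such that $R(\widehat\mu)\le C_pR(\widetilde\mu)$ for every equivariant rule and every outcome satisfying Condition 2.*

*(c) For the logistic rule and every $p$, some outcome satisfying Condition 2 has $R(\widehat\mu)>R(\widetilde\mu)$.*

**Remark 2.** The critical dimension arises as follows. On average, PAVA fits a spurious slope whose square at index value $u$, weighted by the normal density, is proportional to $|u|$ in the tails. Choosing the direction cannot remove this slope, but it can spread it over the sphere. At radius $u$, spreading dilutes the squared effect by $|u|^{1-p}$. The worst-case loss is therefore governed by $\int^\infty u^{2-p}\,du$, which converges exactly when $p\ge4$.

## 4. Examples

**Example 1.** Take one covariate, $v=1$ and $\widehat\psi=0$. Table 1 gives the factor by which PAVA multiplies the imbalance term. The entries come from (2), not from simulation. In the last four rows, logistic weighting would remove this term entirely.

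**Table 1.** Multiplier of $\tau^2\|m_v\|^2$, with bounds rounded outward.

| Covariate | $\psi_0$ | $J^2/\lVert m_v\rVert^2$ | Multiplier |
|---|---|---|---|
| Any continuous | One step | $1$ | exactly 1.5 |
| Uniform | Linear | $3\pi^2/16$ | 1.92 to 3.10 |
| Exponential | Linear | $\pi^2/4$ | 2.23 to 3.80 |
| Normal | Linear | $2.61$ (numerical) | 2.30 to 3.96 |
| Logistic | Linear | $3$ | 2.50 to 4.40 |

**Example 2.** The biases in the two arms of a trial do not cancel. Weight the controls by $1/(1-\widehat\pi)$, and use a fixed index with $\widehat\psi=0$. Suppose that treatment has no effect and that the outcome is a bounded, nonconstant, nondecreasing function of the index. Apply the proof of Theorem 1 jointly to $(\Delta,v)$ and $(1-\Delta,-v)$. Together with (9) below, it shows that $\sqrt n$ times the estimated effect converges in distribution to

$$
-\{\pi_0(1-\pi_0)\}^{-1/2}\int(B_v-\check B_v)\,dm_v .
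$$

This limit is negative with probability one. Its second moment is at least $3/2$ times that for the unadjusted difference in means.

## 5. Concluding Remarks

Under complete randomization, a correct monotone model for the propensity score does not inherit the guarantee enjoyed by a correct parametric model. The loss in Theorem 2 is substantial for ordinary outcomes, which argues against isotonic calibration on a prognostic score in a randomized trial.

Theorem 3 is a worst-case statement. Its extremal outcomes vary mainly in the covariate tails, the growth in $M$ is slow, and $n$ tends to infinity before $M$ does. We have not treated links that are flat on only part of their range, or the critical dimension for non-normal covariates.

## Appendix: Proofs of Theorems

### Technical Conditions

**Condition 1.** $\Delta$ is independent of $(X,Y)$, $0<\pi_0<1$, and $X$ has a Lebesgue density.

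**Condition 2.** $E|X|^q+E|Y|^q<\infty$ for some $q>2$.

**Condition 3.** Either $\widehat\psi=0$, or $\widehat\psi$ is linear in $(1,x)$ and its coefficients converge in probability to the population least squares coefficients.

### Preliminaries

We write $\mathbb P_n$ for the empirical measure and $\|\cdot\|_2$ for the $L_2$ norm of a random variable. We use the following standard facts.

- The PAVA fit consists of the slopes of the convex minorant of the cumulative sums. It is constant on blocks, equals the block mean there, and obeys the min–max formula [18].
- Halfspaces form a VC class. For a sub-Gaussian process on a class with polynomial covering numbers and radius $\delta\le1$, Dudley's bound controls the $L_2$ norm of the supremum by $C\delta\sqrt{\log(e/\delta)}$ [19].
- An $L$-Lipschitz function of a standard normal vector has variance at most $L^2$, and is sub-Gaussian about its mean with variance proxy $L^2$ [20].

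**Lemma 1.** *Let $f_1,f_2\in C[0,1]$. If $|f_1-f_2|\le\rho$ with $\rho$ concave, then $|\check f_1-\check f_2|\le\rho$. The map $f\mapsto\check f'$ is continuous from $C[0,1]$ to $L_1[0,1]$.*

*Proof.* The function $\check f_1-\rho$ is a convex minorant of $f_2$, and the roles can be exchanged. This proves the first claim. Hence uniform convergence of functions gives uniform convergence of their minorants. By convexity, the derivatives converge almost everywhere. The norms $\int|\check f'|=f(0)+f(1)-2\min f$ also converge, so Scheffé's lemma applies. ∎

**Lemma 2.** *Let $B$ be a Brownian bridge, $D=B-\check B$, and $g(t)=c_*(2t-1)/\{2\sqrt{t(1-t)}\}$.*

*(i) $ED(t)=c_*\sqrt{t(1-t)}$ and $ED(t)^2=\tfrac32t(1-t)$.*

*(ii) For bounded $a$, the variable $\int a\,d\check B$ has mean $\int ag$ and is sub-Gaussian with variance proxy $\|a\|^2$. Moreover,*

$$
\operatorname{var}\Big(\int a\,dB-\int a\,d\check B\Big)\le\operatorname{var}\Big(\int a\,dB\Big). \tag{3}
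$$

*(iii) $\|\int a\,d\check B\|_2\le C_q\|a\|_{L_q}$ for $q>2$.*

*Proof.* Let $W$ be Brownian motion and $K$ its concave majorant on $[0,\infty)$. Proposition 1.2 of [12] gives the joint density of $K'(1)$, $K(1)-K'(1)$ and $K(1)-W(1)$ as

$$
4y(a+b+y)\,\phi(a+b+y),\qquad a,b,y>0,
$$

where $\phi$ is the standard normal density. The first two moments of $K(1)-W(1)$ are therefore

$$
\tfrac13\int_0^\infty s^5\phi(s)\,ds=c_*,\qquad \tfrac15\int_0^\infty s^6\phi(s)\,ds=\tfrac32 .
$$

The transformation $-B(t)=(1-t)W\{t/(1-t)\}$ preserves affine majorants. By scaling, $D(t)$ has the law of $\sqrt{t(1-t)}\,\{K(1)-W(1)\}$. This proves (i). It also gives $E\check B(t)=-c_*\sqrt{t(1-t)}$, and so the mean in (ii).

Let $B^k$ interpolate $B$ on a grid of $k$ equal cells. Its slopes are $\sqrt k(z-\bar z)$, where $z$ is a standard normal vector. The slopes of its minorant are $\sqrt k\,\Pi(z-\bar z)$, where $\Pi$ is projection onto the monotone cone. Both $\Pi$ and $I-\Pi$ are 1-Lipschitz. So $\int a\,d\check B^k$ and $\int a\,d(B^k-\check B^k)$ are Lipschitz in $z$ with constant $\|a-\int a\|$.

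Apply the Gaussian inequalities and let $k\to\infty$. We have $\int a\,dB^k\to\int a\,dB$ in $L_2$. Lemma 1 and the bound $\int|(\check B^k)'|\le2\sup|B|$ give the same for the minorants. This proves (ii).

Finally, convexity gives $|\check B'(t)|\le|\check B(t)|/\min(t,1-t)$. By (i), $\|\check B'(t)\|_2\le C\{t(1-t)\}^{-1/2}$. Minkowski's and Hölder's inequalities give (iii). ∎

### Proof of Theorem 1

Put $\varepsilon_i=(\Delta_i-\pi_0)/\sqrt{\pi_0(1-\pi_0)}$ and $h_i=\widehat\pi(X_i)-\pi_0$. With the units sorted along $v$, let $W_{n,v}$ linearly interpolate $k/n\mapsto n^{-1/2}\sum_{i\le k}\varepsilon_{(i)}$. On the $i$th cell,

$$
\sqrt n\,h_{(i)}=\sqrt{\pi_0(1-\pi_0)}\ \check W_{n,v}' .
$$

Almost surely no hyperplane contains more than $p$ sample points. Thus every initial or final segment of an ordering differs from a halfspace by at most $p$ units.

*Step 1: a bound uniform in $v$.* Condition on the covariates and apply Dudley's bound to halfspaces of empirical mass at most $2^{-j}$. Summing over $j$ shows that, for each $\alpha<1/2$, there is $\Xi_n=O_p(1)$ with the following property. For all $v$ and $k$, the sums of the first $k$ and of the last $k$ values $\Delta_{(i)}-\pi_0$ are at most $\Xi_n\sqrt n\,(k/n)^\alpha$ in absolute value. The min–max formula then gives

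$$
-\Xi_n(i/n)^{\alpha-1}\le\sqrt n\,h_{(i)}\le\Xi_n\{(n+1-i)/n\}^{\alpha-1}. \tag{4}
$$

Take $\alpha=1/4+1/(2q)$ and $q'=q/(q-1)$. Then

$$
\sup_v\|\check W_{n,v}'\|_{L_{q'}}=O_p(1),\qquad \sup_v\mathbb P_nh^2=O_p(n^{-1/2-1/q}). \tag{5}
$$

*Step 2: linearization.* Let $\xi=\xi(X,Y)$ have $q$ moments, and put $A_{n,v}(\xi)=\sqrt n\,\mathbb P_n\{(\Delta/\widehat\pi-1)\xi\}$. We use

$$
\frac1{\widehat\pi}=\frac1{\pi_0}-\frac h{\pi_0^2}+\frac{h^2}{\pi_0^2\,\widehat\pi}.
$$

On a block, the sum of $\Delta/\widehat\pi$ is either the block size or zero. Hence $\mathbb P_n(\Delta h^2/\widehat\pi)\le\mathbb P_nh^2$. Since $\max_i|\xi_i|=o_p(n^{1/q})$, (5) yields, uniformly in $v$,

$$
A_{n,v}(\xi)=\tau\sqrt n\,\mathbb P_n(\varepsilon\xi)-\frac\tau{\pi_0}\int_0^1\check W_{n,v}'\,dH_{n,v}+o_p(1). \tag{6}
$$

Here $H_{n,v}$ interpolates $k/n\mapsto n^{-1}\sum_{i\le k}\Delta_{(i)}\xi_{(i)}$.

*Step 3: the limit.* The map $(v,t)\mapsto1\{U_v\le t\}$ is continuous into $L_2$, because $X$ has a density. The Donsker and Glivenko–Cantelli theorems for halfspaces give, uniformly in $(v,t)$,

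$$
W_{n,v}(t)\Rightarrow W_v(t)=B_v(t)+tZ(1),\qquad H_{n,v}(t)\to\pi_0E(\xi1\{U_v\le t\}),
$$

with continuous limits. The convergence is joint with any finite collection of normalized sample means of finite variance.

First suppose that $\xi$ is bounded, and pass to an almost sure representation. If $v_n\to v$, Lemma 1 gives $\check W_{n,v_n}'\to\check W_v'$ in $L_1$. The functions $H_{n,v_n}'$ are uniformly bounded and converge weak-star to $\pi_0E(\xi\mid U_v=\cdot)$. The integral in (6) therefore converges uniformly in $v$, and its limit is continuous in $v$.

For general $\xi$, truncate at a large level. By Hölder's inequality and (5), the error is uniformly small in probability. Fatou's lemma gives the same control for the limit.

Since $\int\check W_v'=Z(1)$, the contribution of $E\xi$ to the limit of (6) cancels. Thus $A_{n,v}(Y-\psi_*)$ converges to $\tau\{Z(m)-T_v(m)\}$ plus the limit of $\tau\sqrt n\,\mathbb P_n\{\varepsilon(Y-\psi_0)\}$.

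*Step 4: conclusion.* We have

$$
\sqrt n(\widehat\mu-\mu)=\sqrt n(\mathbb P_nY-\mu)+A_{n,\widehat v}(Y-\widehat\psi).
$$

Step 3 shows that $A_{n,\widehat v}(1)$ and $A_{n,\widehat v}(X)$ are $O_p(1)$. So $\widehat\psi$ may be replaced by $\psi_*$. The first term and $\tau\sqrt n\,\mathbb P_n\{\varepsilon(Y-\psi_0)\}$ combine into the normalized mean of $\psi_0-\mu+\Delta(Y-\psi_0)/\pi_0$. This variable has variance $\sigma_e^2$ and is uncorrelated with every $\varepsilon f(X)$, which gives $N$.

Compactness of $\mathbb S$ gives subsequential joint convergence with $\widehat v$. The usual expansion of the logistic likelihood equations identifies $V$ for that rule. The limit of $\widetilde\mu$ follows from the central limit theorem. ∎

*The weighted least squares fit satisfies Condition 3.* Taking $\alpha$ close to $1/2$ in (4) shows that, for any $\eta>0$, the number $k_n$ of units with $\widehat\pi<\pi_0/2$ is $O_p(n^\eta)$. These units form whole blocks, so those with $\Delta=1$ have $\widehat\pi\ge1/k_n$. With $G=(1+|X|+|Y|)^2$, it follows that

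$$
\mathbb P_n\left[\Delta\left|\frac{1-\widehat\pi}{\widehat\pi^2}-\frac{1-\pi_0}{\pi_0^2}\right|G\right]\le \frac{Ck_n^3\max_iG_i}{n}+C\,\mathbb P_n(|h|G)=o_p(1). \tag{7}
$$

The normal equations therefore converge to a constant multiple of the unweighted ones.

### Proof of Theorem 2

Write $a=m_v$, $B=B_v$ and $D=B-\check B$. By Lemma 2(iii) and truncation, it suffices to treat bounded $a$. We have

$$
Z(m)-T_v(m)=Z\{m-a(U_v)\}+\int a\,dB-\int a\,d\check B. \tag{8}
$$

The first term is independent of $B$ and has variance $\|m\|^2-\|a\|^2$. Part (a) now follows from Lemma 2(ii).

For (b), changing the sign of $Y$ lets us take $a$ nondecreasing. Integration by parts gives

$$
\int a\,dB-\int a\,d\check B=-\int D\,da,\qquad J=\int\sqrt{t(1-t)}\,da(t). \tag{9}
$$

Minkowski's inequality gives $\|a\|=\|\int B\,da\|_2\le J$. Define

$$
\Gamma(s,t)=\operatorname{cov}\{B(s),B(t)\}-\operatorname{cov}\{D(s),D(t)\}.
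$$

Applying (3) to step functions shows that $\Gamma$ is positive semidefinite. By Lemma 2(i), $\Gamma(t,t)=(c_*^2-\tfrac12)\,t(1-t)$. The Cauchy–Schwarz inequality for $\Gamma$ then yields

$$
0\le\iint\Gamma\,da\,da\le(c_*^2-\tfrac12)J^2 .
$$

By (8) and (9),

$$
\frac{R(\widehat\mu)-R(\widetilde\mu)}{\tau^2}=E\Big(\int D\,da\Big)^2-\|a\|^2=c_*^2J^2-\iint\Gamma\,da\,da .
$$

This proves (2). The claimed equalities hold when $da$ is a point mass.

Finally, $\iint\Gamma\,da\,da\le\|a\|^2$. Since $g\notin L_2$, truncations of $g$ make $J/\|a\|$ arbitrarily large. So the upper constant is sharp. ∎

### Proof of Theorem 3

Now $X\sim N(0,I_p)$. We also regard functions of $t$ as functions of $u=\Phi^{-1}(t)$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\phi)$. Let $dv$ be the uniform probability on $\mathbb S$, and let $\omega_p$ be the surface area of $\mathbb S$, with $\omega_1=2$. Constants $C$ depend only on $p$. By Mills' ratio, $g$ is odd and

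$$
g(u)\sim\tfrac12c_*(2\pi)^{1/4}u^{1/2}e^{u^2/4},\qquad g(u)^2\phi(u)\sim\tfrac14c_*^2u\qquad(u\to\infty). \tag{10}
$$

Put $\bar t=\min(t,1-t)$ and $\rho(t)=\bar t^{1/2}\{4+\log(1/\bar t)\}^2$. Differentiation shows that $\rho$ is concave. Define $\zeta_v(a)=\langle\check B_v'-g,a\rangle$.

The next lemma says that no choice of direction can move the fit far from its mean.

**Lemma 3.** *There is a random variable $\Xi$ with $E\Xi^2\le C$ such that $|\check B_v'(t)|\le\Xi\rho(t)/\bar t$ for all $v$ and $t$. If $s\ge1$ and $a$ is bounded and vanishes for $|u|>s$, then*

$$
E\sup_v\zeta_v(a)^2\le C\log(2+s)\,\|a\|^2 .
$$

*Proof.* Let $v$ and $v'$ form an angle $\vartheta$. Plackett's formula [21] for the derivative of the bivariate normal distribution function with respect to the correlation gives

$$
E\{B_v(t)-B_{v'}(t)\}^2=\frac1\pi\int_0^\vartheta e^{-u^2/(1+\cos w)}\,dw\le C\,|v-v'|\,\bar t\sqrt{\log(e/\bar t)} .
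$$

Restrict to $2^{-k-1}\le\bar t\le2^{-k}$ and $|v-v'|\le2^{1-l}$, where $k\ge1$ and $l\ge0$. By Dudley's bound, the supremum of these increments has $L_2$ norm at most $C2^{-(k+l)/2}k^{1/4}(k+l)^{1/2}$. On the same range of $t$, the supremum of $|B_v(t)|$ has norm at most $C2^{-k/2}k^{1/2}$.

Divide the first bound by $2^{-l/4}\rho(2^{-k})$ and the second by $\rho(2^{-k})$. Both are then summable. So there is $\Xi$ with $E\Xi^2\le C$ such that

$$
|B_v|\le\Xi\rho,\qquad |B_v-B_{v'}|\le\Xi\,|v-v'|^{1/4}\rho .
$$

By Lemma 1, both inequalities pass to the minorants. Convexity then gives the bound on $\check B_v'$.

Put $f=\check B_v-\check B_{v'}$. On each interval where $2^{-k-1}\le\bar t\le2^{-k}$, integration by parts and monotonicity of the two derivatives give

$$
\int f'^2\le\sup|f|\,\{2\sup|f'|+\operatorname{TV}(f')\}\le C\,\Xi^2|v-v'|^{1/4}k^4,
$$

where TV denotes total variation on that interval. The range $|u|\le s$ involves only $k\le Cs^2$. Hence

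$$
|\zeta_v(a)-\zeta_{v'}(a)|^2\le C\,\Xi^2|v-v'|^{1/4}s^{10}\|a\|^2 .
$$

Choose a net in $\mathbb S$ of mesh $(2+s)^{-40}$ with at most $C(2+s)^{40p}$ points. At each net point, $\zeta_v(a)$ is centered and sub-Gaussian by Lemma 2(ii). The maximal inequality over the net completes the proof. ∎

The dilution in Remark 2 is quantified by a Schur test for the Gaussian Radon transform $m\mapsto m_v$.

**Lemma 4.** *Let $\kappa_p=2(8\pi)^{(p-1)/2}/\omega_p$. For square-integrable $m$,*

$$
\int\langle|u|^{p-1},m_v^2\rangle\,dv\le\kappa_p\|m\|^2,\qquad \int\|m_v\|^2dv\le C\,E\{|X|^{1-p}m(X)^2\}. \tag{11}
$$

*Proof.* The case $p=1$ is immediate. For $p\ge2$, write $m_v(u)=Em(uv+\eta)$, with $\eta$ standard normal on $v^\perp$. By Cauchy–Schwarz,

$$
m_v(u)^2\le2^{(p-1)/2}E\{m(uv+\eta)^2e^{-|\eta|^2/4}\}.
$$

Integrate over $u$ and $v$, and exchange the integrals over $v$ and $x$. Put $r=|x|$, and let $z$ be the component of $v$ orthogonal to $x$. Then

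$$
\int|v^Tx|^{p-1}e^{-\{r^2-(v^Tx)^2\}/4}dv=\frac{2r^{p-1}}{\omega_p}\int_{|z|<1}(1-|z|^2)^{(p-2)/2}e^{-r^2|z|^2/4}dz\le\frac{2(4\pi)^{(p-1)/2}}{\omega_p}.
$$

This gives the first bound. Without the factor $|v^Tx|^{p-1}$, the integral over $v$ is at most $Cr^{1-p}$, which gives the second. ∎

We now prove the theorem. By Theorem 1, $R(\widehat\mu)$ is at least the second moment of any subsequential limit. It is at most the supremum of these second moments. Put

$$
I(s)=\int_1^sr^{2-p}dr,\qquad \lambda(s)=\tfrac12c_*^2\kappa_pI(s).
$$

Since $\kappa_1=1$, $\kappa_2=\sqrt{8/\pi}$ and $\kappa_3=4$, we have

$$
(1-\pi_0)\lambda(s)\sim\Lambda_p(M)\quad\text{whenever }p\le3\text{ and }s^2\sim4\log M. \tag{12}
$$

*Step 1: upper bounds for equivariant rules.* Rotation invariance makes $\widehat v$ uniform and independent of the path $W_{n,\widehat v}$. In the limit, $V$ is therefore uniform and independent of $B_V$.

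Suppose that $|m_v(u)|\le M+|u|$ for all $v$ and $u$, where $M\ge1$. Split $T_V(m)$ into three terms:

$$
T_V(m)=\langle g,m_V1_{|u|\le s}\rangle+\zeta_V(m_V1_{|u|\le s})+\langle\check B_V',m_V1_{|u|>s}\rangle .
$$

In the first term, the range $|u|\le1$ contributes at most $C\|m\|$. For the rest, Cauchy–Schwarz and Lemma 4 bound the second moment by

$$
\kappa_p\|m\|^2\int_{1<|u|\le s}g^2|u|^{1-p}\phi\,du .
$$

By (10), the coefficient of $\|m\|^2$ is $\{1+o(1)\}\lambda(s)$ for $p\le3$, and is bounded for $p\ge4$.

Divide the second term among the ranges $|u|\le1$ and $2^{j-1}<|u|\le2^j$, $j\ge1$. Condition on $V$, which does not change the law of $B_V$. Lemmas 3 and 4 bound its $L_2$ norm by $e(s)\|m\|$, where

$$
e(s)=C\sum_{j\ge0:\ 2^{j-1}<s}\sqrt{j+1}\ 2^{-j(p-1)/2}. \tag{13}
$$

This is bounded for $p\ge2$ and is $O(\log^{3/2}s)$ for $p=1$. In particular, $e(s)^2=o\{\lambda(s)\}$ for $p\le3$.

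By Lemma 3, the third term has $L_2$ norm at most $CMs^5e^{-s^2/4}$.

For $p\ge4$, let $s\to\infty$ to obtain $\|T_V(m)\|_2\le C\|m\|$ for bounded $m$. This extends to $m\in L_q$, since Lemma 3 bounds $\sup_v|T_v(m)|$ by a constant multiple of $\Xi\|m\|_{L_q}$. Because $R(\widetilde\mu)=\sigma_e^2+\tau^2\|m\|^2$, part (b) follows.

For $p\le3$, normalize $\operatorname{var}(Y)=1$ and suppose that $|Y-\mu|\le M$. Under either working model, $\|m\|\le1$ and $|m_v(u)|\le M+|u|$. Take $s^2=4\log M+\sqrt{\log M}$, so that the third term vanishes as $M\to\infty$. Uniformly over these outcomes,

$$
R(\widehat\mu)^{1/2}\le\tau\lambda(s)^{1/2}\{\|m\|+o(1)\}.
$$

Also $R(\widetilde\mu)\ge1+\tau^2\|m\|^2\ge\max(1,\|m\|^2/\pi_0)$. Since $\tau^2\pi_0=1-\pi_0$, relation (12) gives $\limsup\mathcal H(M)/\Lambda_p(M)\le1$.

*Step 2: lower bound for arbitrary rules.* Let $p\le3$. For $j=1,\ldots,p$, define

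$$
f(r)=r^{3/2-p}e^{r^2/4}1\{1<r\le s\},\qquad m^{(j)}(x)=f(|x|)\,x_j/|x| .
$$

These functions have mean zero, and polar coordinates give

$$
\|m^{(j)}\|^2=\frac{\omega_pI(s)}{p(2\pi)^{p/2}} . \tag{14}
$$

By symmetry, $m_v^{(j)}=v_ja$ for a single bounded function $a$ that vanishes for $|u|>s$. Laplace's method and (10) give, as $r\to\infty$,

$$
\int g(rv_1)v_1\,dv\sim\frac2{\omega_p}(4\pi)^{(p-1)/2}r^{1-p}g(r).
$$

For $p\ge2$, this follows by writing the left side as $(2/\omega_p)\int_{|z|<1}g(r\sqrt{1-|z|^2})\,dz$ and substituting $z=y/r$. For $p=1$ it is an identity. Hence

$$
\langle g,a\rangle=E\{g(X_1)m^{(1)}(X)\}\sim c_*(2\pi)^{1/4-p/2}(4\pi)^{(p-1)/2}I(s). \tag{15}
$$

Combining (14) and (15), we obtain $\langle g,a\rangle^2/p\sim\lambda(s)\|m^{(1)}\|^2$.

The rule does not use the outcomes. We may thus choose one subsequence and one $V$ for all $p$ outcomes $Y=m^{(j)}(X)$. Since $\sum_jV_j^2=1$,

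$$
\sum_{j=1}^pE\,T_V(m^{(j)})^2=E\{\langle g,a\rangle+\zeta_V(a)\}^2 .
$$

The function $a$ does not depend on $V$, so Lemma 3 applies without any independence. Splitting as in (13) and using Lemma 4 gives $\|\zeta_V(a)\|_2\le Ce(s)\|m^{(1)}\|$. Consequently, for some $j$,

$$
E\,T_V(m^{(j)})^2\ge\{1-o(1)\}\,\lambda(s)\,\|m^{(j)}\|^2 .
$$

For $Y=m^{(j)}(X)$, the other terms in Theorem 1 have $L_2$ norm $O(\|m^{(j)}\|)$. This includes $T_V(\psi_*)$ under the linear working model, because Lemma 3 gives $\|\sup_v|\langle\check B_v',u\rangle|\|_2\le C$. Moreover, $R(\widetilde\mu)\le\|m^{(j)}\|^2/\pi_0$.

Take $s^2=4\log M-\sqrt{\log M}$. For large $M$,

$$
\sup|m^{(j)}|/\|m^{(j)}\|\le Cs^{1/2}e^{s^2/4}\le M,
$$

so this outcome is admissible. By (12), $\liminf\mathcal H(M)/\Lambda_p(M)\ge1$. This completes (a).

*Step 3: the logistic rule in every dimension.* Use the same $m^{(1)}$ and $a$, but support $f$ on $(s,2s]$. The calculations in (14) and (15) show that $\|m^{(1)}\|^2$ and $\langle g,a\rangle$ are both of exact order $s^{3-p}$. The second bound in (11) gives $\|a\|^2\le Cs^{4-2p}$. Therefore

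$$
\langle g,a\rangle\ge s\,\|a\|/C . \tag{16}
$$

Let $\ell=\langle a,u\rangle$, so that $|\ell|\le\|a\|$. Take $Y=m(X)$ with $m=m^{(1)}-\ell x_1$. This function is orthogonal to all linear functions, so $\psi_*=0$ under either working model. Also $m_v=v_1(a-\ell u)$ and $\|m_v\|\le\|a\|$. Since $V$ is uniform, Lemma 3 gives

$$
\|T_V(m)\|_2\ge p^{-1/2}\langle g,a\rangle-C\sqrt{\log s}\,\|a\| .
$$

Condition on the vector $Z(x)$, which determines $V$. Split $m$ into $m_V(V^Tx)$ and a remainder. Both pieces are orthogonal to linear functions, and the remainder is orthogonal to every function of $V^Tx$.

Conditionally, $Z$ of the remainder is thus centered, has variance at least $\|m\|^2-\|a\|^2$, and is independent of $B_V$. The value of $Z$ on the first piece is determined by $B_V$ and has conditional second moment at most $\|a\|^2$. For large $s$, it follows that

$$
E\{Z(m)-T_V(m)\}^2\ge\|m\|^2-\|a\|^2+\{\|T_V(m)\|_2-\|a\|\}^2>\|m\|^2,
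$$

where the last inequality uses (16). For this rule $V$ is a function of $Z$, so $N$ is independent of $(V,Z)$. Hence $R(\widehat\mu)>R(\widetilde\mu)$, which proves (c). ∎

## References

1. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 1994; 89: 846–866.
2. Rosenbaum PR. Model-based direct adjustment. *Journal of the American Statistical Association* 1987; 82: 387–394.
3. Henmi M, Eguchi S. A paradox concerning nuisance parameters and projected estimating functions. *Biometrika* 2004; 91: 929–941.
4. Williamson EJ, Forbes A, White IR. Variance reduction in randomised trials by inverse probability weighting using the propensity score. *Statistics in Medicine* 2014; 33: 721–737.
5. Qin J, Yu T, Li P, Liu H, Chen B. Using a monotone single-index model to stabilize the propensity score in missing data problems and causal inference. *Statistics in Medicine* 2019; 38: 1442–1458.
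6. Liu Y, Qin J. Tuning-parameter-free optimal propensity score matching approach for causal inference. arXiv:2205.13200.
7. Xu M, Otsu T. Isotonic propensity score matching. arXiv:2207.08868.
8. van der Laan L, Lin Z, Carone M, Luedtke A. Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.
9. van der Laan L, Luedtke A, Carone M. Doubly robust inference via calibration. arXiv:2411.02771.
10. Groeneboom P. The concave majorant of Brownian motion. *Annals of Probability* 1983; 11: 1016–1027.
11. Carolan C, Dykstra R. Marginal densities of the least concave majorant of Brownian motion. *Annals of Statistics* 2001; 29: 1732–1750.
12. Ouaki M, Pitman J. Markovian structure in the concave majorant of Brownian motion. arXiv:2105.11042.
13. Jankowski H. Convergence of linear functionals of the Grenander estimator under misspecification. *Annals of Statistics* 2014; 42: 625–653.
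14. Dai R, Song H, Barber RF, Raskutti G. The bias of isotonic regression. *Electronic Journal of Statistics* 2020; 14: 801–834.
15. Kieffer D, Rohde A. The weak-feature-impact phase transition of the NPMLE in monotone binary regression. arXiv:2504.09564.
16. Davies RB. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 1977; 64: 247–254.
17. Cao W, Tsiatis AA, Davidian M. Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika* 2009; 96: 723–734.
18. Robertson T, Wright FT, Dykstra RL. *Order Restricted Statistical Inference* 1988. Wiley, Chichester.
19. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes* 1996. Springer, New York.
20. Boucheron S, Lugosi G, Massart P. *Concentration Inequalities* 2013. Oxford University Press, Oxford.
21. Plackett RL. A reduction formula for normal multivariate integrals. *Biometrika* 1954; 41: 351–360.
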